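# Bank Conflict Free PRAM Simulation With Amortized Overhead $\log^{2/3+o(1)} n$ Under Polynomial Slack

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show how to remove bank conflicts from arbitrary data-dependent algorithms, deterministically and with overhead polynomially below logarithmic. In the Discrete Memory Machine model of GPU shared memory, we simulate an $n$-processor CRCW PRAM with $n^c$ words on $w\le n^{\delta}$ banks, where $\delta=\delta(c)>0$. The simulation has no bank conflicts and its amortized overhead is $\log^{2/3+o(1)}n$. Simulations that keep copies of each word need overhead $\Omega(\log n/\log\log n)$ in general. More generally, for every fixed $0<\gamma\le 1/2$ we obtain worst-case overhead $\log^{2\gamma+o(1)}n$ for reads and amortized overhead $\log^{1-\gamma+o(1)}n$ for writes. The simulation uses polynomial space, an almost linear set-up phase, and fixed tables whose existence is proved nonconstructively. Its main tool lets many unrelated updates share one replicated write.

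## 1 Introduction

The shared memory of a GPU is divided into banks, and threads that address one bank at the same moment are served one after another. Sitchinava and Weichert [15] demonstrated that such *bank conflicts* make asymptotic analysis unreliable, and designed a mergesort that has none. Their framework applies when the banks are accessed in a fixed pattern. Most algorithms, however, compute their addresses from their data. We ask what it costs to give the same guarantee to every algorithm, on every input and without randomness.

### 1.1 The model

We use the Discrete Memory Machine [11, 1]. It has $w$ synchronous threads with $O(1)$ registers each, and $w$ banks of $\Theta(\log n)$-bit words, initially zero. In one step each thread executes one word-RAM instruction. An algorithm is *bank conflict free* if no two threads ever touch the same bank in the same step. All instructions are counted, including those that plan the accesses.

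The task is to maintain an array of $N$ words under *batches* of $n$ reads or $n$ writes. Each batch is given with $n/w$ requests per bank and must be served before the next is revealed. Addresses may repeat, and concurrent writes are resolved by priority. The *overhead* is the number of steps per batch divided by $n/w$.

### 1.2 Effects of bank conflicts in the worst case

The classical deterministic remedy stores copies of each word in several banks. Upfal and Wigderson [16] showed that this needs overhead $\Omega(\log n/\log\log n)$. Their argument survives both amortization and slack, as we recall for $N=n^2$ and $w=n^\delta$.

An adversary repeatedly overwrites the whole array and then issues $N/n$ read batches. If such a round has average overhead $\tau$, half of the words never get more than $4\tau$ copies. Split the banks into $32\tau^2$ equal groups. Unless $\tau=\Omega(\log n/\log\log n)$, there are always $4\tau$ groups that contain all copies of some $n$ words. Reading these words has overhead $8\tau$, a contradiction.

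### 1.3 Past work on simulating shared memory

Afshani and Sitchinava [1] gave bank conflict free algorithms for sorting, partitioning and permuting. General simulations on memory modules go back to Mehlhorn and Vishkin [10]. With random hashing and enough slack, constant overhead is possible [9, 13].

Deterministically, the majority scheme of [16] was improved to overhead $O(\log n)$ by Alt et al. [3], and Pietracaprina and Pucci [12] studied it with slack. Information dispersal [4] and additional modules [7] reduce its space. Batch codes [8] balance reads by coding, but treat static data. The published deterministic simulations known to us all have overhead at least $\log n/\log\log n$.

### 1.4 Our Contributions

We present *BCFMemory*, an implementation of an array with the following guarantee.

**Theorem 1.** *For every constant $c\ge1$ there is $\delta>0$ such that the following holds for every constant $0<\gamma\le1/2$, all $w\le n^\delta$ and all $n\le N\le n^c$. An array of $N$ words can be maintained on-line, deterministically and without bank conflicts, so that*

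- *every read batch takes $\frac nw\log^{2\gamma+o(1)}n$ steps, and*
- *initialization and the first $t$ write batches take $\frac{tn+N^{1+o(1)}}{w}\log^{1-\gamma+o(1)}n$ steps in total.*

*The algorithm uses $N^{O(1)}$ words. It is given fixed tables of $O(N\log^2N)$ words, which depend only on the parameters.*

A PRAM step consists of a read batch, local instructions and a write batch. Taking $\gamma=1/3$ gives the following.

**Corollary 1.** *Under the assumptions of Theorem 1, $t$ steps of an $n$-processor priority CRCW PRAM with $N$ words can be simulated deterministically in $\frac{tn+N^{1+o(1)}}{w}\log^{2/3+o(1)}n$ bank conflict free steps.*

Coding makes an append-only log cheap, so the difficulty is to find the last write to an address. We divide the past into ranges of ages and keep a table for each range. Table entries must be replicated, and paying for this separately in every table would be too expensive. Instead, a cell that one table is about to write is first lent to the table for the next younger range, which lends it on in turn. When the cell is finally written, one time stamp completes an update in every table that used it.

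The standard ingredients are the logarithmic method [6], Reed–Muller batch codes [8], a write queue per bank [13], multiple choices [5], path copying [14], x-fast tries [17] and packed merging [2].

## 2 Algorithmic Framework

Let $T=\lceil\log N\rceil=\Theta(\log n)$. We assume that $n$ is large and that $w\ge8$, since otherwise one thread can do everything. The *cost* of a computation is $w$ times its number of steps.

### 2.1 Bank conflict free primitives

Working arrays are spread evenly over the banks. A $w\times m$ matrix with one row per bank and $w\le\sqrt m$ can be sorted by $O(1)$ row sorts and $O(m)$ further conflict free steps [1, Lemma 1]. With padding and radix sort, sorting $X$ records of $O(1)$ words therefore costs $O(X+n^{0.9})$. So do prefix sums, removing duplicates and copying an answer to duplicates.

A set of accesses with at most $h$ per bank costs $O(wh+n^{0.9})$. We pad it to exactly $h$ per bank, sort by bank, let each thread serve its own bank, and sort back.

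*Negligible terms.* Each batch will cause only $n^{o(1)}$ calls to the primitives of this section. Additive costs of $n^{0.9+o(1)}$ per call are thus *negligible*, and we omit them. Since $\delta$ is small, this covers any sequential computation of length $w^{O(1)}n^{1/2+o(1)}$, where the exponent of $w$ depends only on $c$.

*Independent tasks.* We often run many tasks, such as tree searches, each of length $n^{o(1)}$ and with $O(\log T)$ words of state. They advance in lock step, and unfinished tasks are rebalanced after each round. This multiplies their total work by $O(\log T)$.

### 2.2 Three kinds of memory

Each of the following memories has $N^4$ cells and is bank conflict free. The proofs are in Appendix A.

**Lemma 1 (archive).** *There is an append-only memory in which appending or reading $X$ words costs $XT^{o(1)}$.*

**Lemma 2 (directory).** *There is a memory in which reading $X$ cells costs $O(X)$, and writing $X$ cells costs $O(XT)$ amortized.*

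**Lemma 3 (board).** *Let $a=o(T)$ be a positive integer and $\Gamma=w^22^a$. Call $u\bmod\Gamma$ the zone of cell $u$. There is a memory in which writing $X$ cells costs $O(Xa)$ amortized. Between writes, a known set of at most $2w^2$ zones is dead. Reading $X$ cells outside the dead zones, with at most $h$ requests per zone, costs $O(X+w^2h)$.*

*Searching.* Consider a sorted array in the archive with keys below $N^2$. We *index* it by storing an x-fast trie on every $T^2$-th key in the directory. For each prefix of a sampled key, a directly addressed cell holds the first and last sample with that prefix. This costs $O(1)$ per array element. A predecessor search takes $O(\log T)$ reads: a binary search on the prefix length, and another among $T^2$ elements.

## 3 BCFMemory: Bank conflict free random access

We set
$$g=\lceil T^\gamma\rceil,\qquad a=\lceil (T/g)\log^2T\rceil,\qquad \Gamma=w^22^a .$$
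The *scales* are the numbers $\ell=g,2g,4g,\dots$ that do not exceed $\max\{g,T/g\}$. The largest scale $\ell^*$ satisfies $T/(2g)\le\ell^*=o(a)$. For every scale, $2^\ell$ exceeds any fixed power of $T$. Let $L$ be the least multiple of $\ell^*$ with $n2^L\ge NT^3$. Then $L\le T$ and $n2^L=N^{1+o(1)}$.

### 3.1 Spans

A *phase* consists of $2^L$ write batches. At its start, the array and the fixed tables are copied to the archive. The *time* $t$ counts the write batches of the phase. After priorities are resolved, each write becomes a *record* (address, time, value). At the end of the phase we merge the records into the array by sorting, and erase the cells used during the phase. Each thread keeps a list of the used cells in its bank for this purpose.

Let $t_j=2^j\lfloor t/2^j\rfloor$. A *span* is a pair $(j,\ell)$, where $\ell$ is a scale, $j\ge0$ is a multiple of $\ell$, and $j+\ell\le L$. It is responsible for the records with time in $(t_{j+\ell},t_j]$. There are at most $2T/g$ spans. The at most $2g$ spans of scale $\ell^*$ together cover $(0,t]$. A span with $\ell>g$ covers the same times as its two *halves* $(j,\ell/2)$ and $(j+\ell/2,\ell/2)$.

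When discussing a span we write
$$s=n2^j,\qquad W=s2^\ell,\qquad M=W/T^{15},\qquad \varepsilon=4^{-\ell/g}.$$
At each multiple of $2^{j+\ell}$, including $0$, the span discards its contents and opens a new *window*. At each multiple of $2^j$ it processes a *bulk*. The first bulk of a window is empty. Every later bulk consists of the at most $s$ records of the last $2^j$ write batches. A window thus has $2^\ell$ bulks and at most $W$ records.

### 3.2 Tickets

A *ticket* is a cell of the board. Each scale has its own tickets, and its spans act in order of decreasing $j$. Let
$$P_j=2^j\bigl(n+j\lceil n/T\rceil\bigr).$$
Then $n2^j\le P_j\le3n2^j$ and $P_{j+\ell}\ge2^\ell P_j+W/T$.

At the end of every bulk, span $(j,\ell)$ *emits* $P_j$ tickets. For $j>0$ they become the *supply* of the window that span $(j-\ell,\ell)$ opens at that time. The topmost span is supplied with $P_L$ consecutive fresh cells. A span emits only tickets of its current supply, each at most once.

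Tickets emitted with $j=0$ are written immediately, with the current time as their *stamp*. Tickets not emitted during a window are written when it closes, with its opening time as their stamp. Thus each ticket is written at most once, however many spans it visits.

**Lemma 4.** *A ticket emitted by span $(j,\ell)$ at time $\theta$ has been written once time $\theta+2^j$ has been processed. Its stamp lies in $[\theta,\theta+2^j)$.*

*Proof.* This is clear for $j=0$. Otherwise the next span either writes the ticket at time $\theta+2^j$ with stamp $\theta$, or emits it at a time in $[\theta,\theta+2^j-2^{j-\ell}]$. In the second case we apply induction. ∎

*Chunks and strips.* When a window opens, we sort its supply by zone and put it in the archive. We cut it into *chunks* of $\sigma=T^5\lfloor W/(\Gamma T^7)\rfloor$ tickets from a single zone, setting the remainders aside. Note that
$$W/(2\Gamma T^2)\le\sigma\le W/(\Gamma T^2).$$
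Each chunk is cut into *strips* of $T^5$ consecutive tickets. A strip is represented by its endpoints and is consumed from the front. Each chunk keeps its free strips on a stack in the directory. A free strip with fewer than $T^3$ tickets left is set aside.

### 3.3 Buckets and tracks

A span partitions the $T$-bit addresses into *buckets*, which are the leaves of a full binary trie. Initially the root is the only bucket. The trie is stored in the directory, addressed by span, window and prefix. Binary search on the prefix length finds the bucket of an address with $O(\log T)$ reads.

Each bucket points to its current *version* in the archive. A version has a serial number, a *base tree* and $g$ *tracks*. The base tree holds one record for each of at most $T^{17}$ addresses. A track has an identifier, a strip, and a tree of fewer than $T^3$ records. All trees are balanced, ordered by address and time, and updated by path copying in the archive. A tree operation therefore costs $T^{o(1)}$.

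An update changes the root of a track's tree, and we cannot afford to store the new root in the directory. Instead, the track uses the next ticket of its strip. We enter the triple (track identifier, ticket, new root) in the *ledger* of the bulk, an indexed array sorted by identifier. The tickets used in a bulk are among those it emits.

To *open* a track is to find its latest ledger entry, if it has one. There are three methods.

*The slow method* searches all ledgers of the window, at cost $2^\ell T^{o(1)}$.

*The fast method* requires that the zone of the strip is not dead. The used tickets form a prefix of the strip, so we find the last one by binary search. To test a ticket, we read its stamp and round it down to a multiple of $2^j$. We look for the track and this ticket in the ledger of that time, if it exists, and in the most recent ledger. By Lemma 4, one of the two searches succeeds exactly when the track has used the ticket. In total this takes $O(\log T)$ board reads and $T^{o(1)}$ further cost.

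*The summary method* is available at the smallest scale. It is described in Appendix C, where we prove the following.

**Lemma 5.** *A span of scale $g$ can maintain summaries, at cost $WT^{o(1)}$ per window, that open all $g$ tracks of a bucket at total cost $gT^{o(1)}$ without reading the board.*

### 3.4 Fixed tables

Strips are assigned to tracks with the help of the following tables. The proof is in Appendix B.

**Lemma 6.** *There is a list of $\Gamma^2$ types, each a tuple in $[\Gamma]^g$, and an assignment of $3T$ candidate types to every pair $(e,y)$ of a span and an address prefix, with these properties.*

*(a) For all $S\subseteq[\Gamma]$ and $r\in[g]$, at most $3\Gamma|S|$ types have their $r$-th coordinate in $S$. At most $2\Gamma^2(|S|/\Gamma)^g+\Gamma$ types have all coordinates in $S$.*

*(b) For every span and every set of at most half of the types, fewer than $\Gamma^2$ prefixes have all their candidates in that set.*

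*(c) For each span $e$, let $Z_e$ be any set of at most $2^{-a/2}\Gamma^2$ types. Call $(e,y)$ bad if it has a candidate in $Z_e$. One cannot choose $\Gamma^2$ addresses, and for each of them $g$ bad pairs $(e,y)$ with $y$ a prefix of that address, so that all chosen pairs are distinct.*

### 3.5 Processing a bulk

1. *Locate.* Sort the records, keep the newest for each address, and find their buckets. These buckets are *touched*.

2. *Choose tracks.* Go through the touched buckets. For each, choose a track whose chunk is not full, if there is one. A chunk is *full* once it has been chosen $\lceil s/(\varepsilon\Gamma)\rceil$ times in this bulk.

3. *Insert.* Open the chosen tracks, by the slow method in dead zones and by the fast method elsewhere. If a track would still have fewer than $T^3$ records, insert its bucket's new records and use one ticket.

4. *Rebuild* every other touched bucket. Open all its tracks in the same way, and return the unused parts of their strips to the stacks. Move their records and the new ones into the base tree, keeping the newest for each address. If more than $T^{17}$ addresses result, *split* the bucket by extending the trie until every part has at most $T^{17}/2$ addresses.

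5. *Create versions* with empty tracks for the buckets resulting from step 4, or for the root in the first bulk. Call a chunk *rich* if it has at least $W/(\Gamma T^4)$ free tickets. Fix for this bulk a list of $\Gamma$ distinct rich chunks. Give each new version one of the candidate types of its prefix, using no type more than $3M/\Gamma^2$ times. If the type is $(i_1,\dots,i_g)$, track $r$ takes a free strip from the $i_r$-th listed chunk.

6. *Emit* the tickets used in step 3, together with enough free tickets to make $P_j$ in total. Take these extra tickets evenly from the listed chunks. Publish the ledger and update the summaries.

*Parallel implementation.* The chunks of a version are determined by its type and its bulk of creation. Step 2 therefore involves only $2^\ell\Gamma^2$ classes of buckets. One thread runs it on the class counts, each move finishing a class or filling a chunk, at negligible cost. Buckets learn their tracks by sorting. Stack positions and serial numbers are assigned by prefix sums.

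A split sorts the addresses of the bucket and finds the new trie nodes level by level with binary searches. A bucket that receives more than $T^{17}$ records goes straight to the split. Types are assigned as in Lemma 8 below. Everything else consists of sorting and independent tasks.

### 3.6 Processing a read batch

We remove duplicate addresses and go through the scales from $\ell^*$ down to $g$. At each scale some *queries* $(x,e)$, consisting of an address and a span, are active. Initially each address is paired with all spans of scale $\ell^*$. An address will always have at most $2g$ active queries.

For each query we find its bucket and the zones of the $g$ tracks. This gives at most $2g^2n$ requests to zones. A zone is *blocked* if it is dead or receives more than $2g^2n/w^2$ requests. At most $3w^2$ zones are blocked. A query is blocked if one of its zones is. We apply the following rules in order.

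1. Unblocked queries open their tracks by the fast method.
2. A bucket with at least $\sqrt n$ blocked queries is opened once by the slow method, for all of them.
3. An address that still has at least $g$ unresolved queries is *heavy*. All of these use the slow method.
4. If $\ell>g$, each remaining query is replaced by queries to the two halves of its span. If $\ell=g$, it uses the summary method.

Once the tracks are open, a query searches the $g+1$ trees of its bucket. The answer for $x$ is the newest record found, or the value from the start of the phase if there is none. This is correct because the spans that resolve the queries for $x$ cover $(0,t]$.

## 4 Analysis

### 4.1 The supply suffices

**Lemma 7.** *The trie of a window has at most $M$ nodes.*

*Proof.* Consider a split of $X>T^{17}$ addresses. Each of the $T$ levels has fewer than $2X/T^{17}$ prefixes that must be divided, so at most $4X/T^{16}$ nodes are created. The bucket began with at most $T^{17}/2$ addresses, so it has since received at least $X/2$ records. The values $X$ therefore sum to at most $2W$ over the window. Finally, $1+8W/T^{16}\le M$. ∎

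**Lemma 8.** *Steps 5 and 6 can always be carried out.*

*Proof.* We argue by induction on the bulks. At most $2^\ell P_j$ tickets are ever emitted, so at least $W/T$ remain. Of these:

- at most $\Gamma\sigma\le W/T^2$ were set aside when the chunks were cut;
- at most $3W/T^2$ were set aside in short strips;
- at most $MgT^5\le W/T^9$ are held by tracks.

There are at most $6\Gamma T^2$ chunks, so those that are not rich have at most $6W/T^2$ free tickets in total. The rich chunks hence contain at least $W/(2T)$ free tickets, and there are at least $\Gamma T/2\ge\Gamma$ of them.

To assign types, give each thread at most $m=\lceil M/w\rceil$ new versions. For each version, the thread picks a candidate that it has used fewer than $2m/\Gamma^2$ times, or any candidate if there is none. At most half of the types reach this limit. By Lemma 6(b), the thread makes fewer than $\Gamma^2$ arbitrary picks. Each type is thus used at most $w(2m/\Gamma^2+1+\Gamma^2)\le3M/\Gamma^2$ times, because $M\ge n/T^{15}$ is much larger than $w\Gamma^4$.

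By Lemma 6(a), a listed chunk gives away at most $g\cdot3\Gamma\cdot3M/\Gamma^2$ strips. They contain at most $W/(\Gamma T^9)$ tickets. Step 6 takes at most $\lceil3s/\Gamma\rceil\le W/(\Gamma T^9)$ more. A rich chunk can afford both. ∎

**Lemma 9.** *A window has at most $2W/T^3$ rebuilds and at most $2W/T^3$ versions.*

*Proof.* At most $\varepsilon\Gamma$ chunks become full in step 2. A touched bucket gets no track only if all its chunks are among them. Fix the bulk in which its version was created. By Lemma 6(a), its type is one of at most
$$2\varepsilon^g\Gamma^2+\Gamma\le3\cdot4^{-\ell}\Gamma^2$$
types, each used at most $3M/\Gamma^2$ times in that bulk. Summing over the $2^\ell$ bulks of creation, at most $9M2^{-\ell}$ buckets get no track. This causes at most $9M$ rebuilds per window.

Every other rebuild moves at least $T^3$ records to a base tree, and a record is moved only once. There are thus at most $W/T^3+9M$ rebuilds. By Lemma 7, the number of versions is larger by at most $M$. ∎

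### 4.2 Tickets stay spread over the zones

The input decides which buckets are touched, so it can try to steer the emitted tickets into a few zones. The choice among $g$ tracks limits this. Call a set of $P_j$ tickets *$\mu$-spread* if each zone contains at most $\mu n2^j/\Gamma$ of them.

**Lemma 10.** *There is $\mu=2^{o(a)}$ such that every supply is $\mu$-spread and has at most $2\mu T^2$ chunks in each zone.*

*Proof.* The topmost supply is $4$-spread. A $\nu$-spread supply has at most $\nu W/(\Gamma\sigma)\le2\nu T^2$ chunks per zone. In one bulk, a chunk contributes at most
$$\lceil s/(\varepsilon\Gamma)\rceil+\lceil3s/\Gamma\rceil\le3s/(\varepsilon\Gamma)$$
tickets. The emitted set is therefore $(6T^24^{\ell/g}\nu)$-spread. A scale has at most $T/\ell$ spans, so it suffices to take
$$\log\mu=2+\frac Tg\log(6T^2)+\frac{2T}g=o(a).\qquad∎$$

### 4.3 The cost of writes

**Lemma 11.** *The write batches of a phase, including its start and end, cost $n2^L\,T^{1-\gamma+o(1)}$.*

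*Proof.* Consider one window, and ignore writes to the board for now. Preparing the supply, locating and inserting records, emitting tickets and indexing ledgers cost $T^{o(1)}$ per record or ticket. So do moving records to base trees and, by the proof of Lemma 7, listing the addresses in splits. Each rebuild, version or trie node has a further cost of $O(T^3)$, for its directory writes, candidates and searches. By Lemmas 7 and 9, these further costs sum to $O(W)$. Summaries are covered by Lemma 5.

Two costs of opening tracks remain. A bulk makes $O(\log T)$ rounds of board reads, each on distinct tickets of the supply. By Lemma 10, the term $w^2h$ of Lemma 3 is at most
$$w^2\mu W/\Gamma=\mu2^{\ell-a}s\le s .$$
Likewise, at most $2\mu2^{\ell-a}s$ tracks lie in dead zones. Opening all of them slowly costs $\mu2^{2\ell-a}sT^{o(1)}\le s$.

A window therefore costs $WT^{o(1)}$. The at most $2T/g$ spans cost $n2^LT^{1+o(1)}/g$ per phase.

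Each of the $O(\log T)$ scales has $P_L\le3n2^L$ tickets, and each ticket is written at most once. All writes to the board thus cost $O(n2^La\log T)$, which is within the claimed bound. Starting the phase and merging at its end cost $n2^LT^{o(1)}$. Erasing costs no more than the work already counted. ∎

### 4.4 The cost of reads

**Lemma 12.** *At each scale, at most $\Gamma^2g\sqrt n$ addresses are heavy.*

*Proof.* For a span $e$, let $Z_e$ consist of the types that point to a chunk in a blocked zone under the list of some bulk of the current window. By Lemma 10, at most $6w^2\mu T^2$ chunks lie in blocked zones. Lemma 6(a) gives
$$|Z_e|\le2^\ell\cdot g\cdot3\Gamma\cdot6w^2\mu T^2=2^{-a+o(a)}\,\Gamma^2\le2^{-a/2}\Gamma^2 .$$
The bucket of a blocked query to $e$ has its type in $Z_e$. It therefore forms a bad pair in the sense of Lemma 6(c).

Pick a heavy address and $g$ of its unresolved queries. Discard every heavy address that has a query to one of these $g$ buckets. All such queries are blocked, so by rule 2 we discard fewer than $g\sqrt n$ addresses. Repeat while heavy addresses remain. The picked buckets are all distinct, so by Lemma 6(c) there are fewer than $\Gamma^2$ repetitions. ∎

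**Lemma 13.** *A read batch costs $nT^{2\gamma+o(1)}$.*

*Proof.* Fix one of the $O(\log T)$ scales. Finding buckets and zones and searching the trees cost $g^2nT^{o(1)}$. Under rule 1, a round of board reads has $h\le2g^2n/w^2$, so it costs $O(g^2n)$ by Lemma 3.

Rule 2 opens at most $2g\sqrt n$ buckets. By Lemma 12, rule 3 opens at most $2\Gamma^2g^2\sqrt n$. Each costs $n^{o(1)}$, so both rules have negligible cost. Under rule 4, fewer than $gn$ queries use summaries, at cost $gT^{o(1)}$ each. Reads never write to the three memories, so no amortization is involved. ∎

*Proof of Theorem 1.* The first $t$ write batches meet at most $t/2^L+1$ phases, and $n2^L=N^{1+o(1)}$. The time bounds follow from Lemmas 11 and 13 after dividing by $w$. Every operation is built from the conflict free primitives of Section 2. The largest fixed table is that of the candidates, with $O(NT^2)$ entries. ∎

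## 5 Conclusion

Given polynomial slack, polynomial space and nonuniform tables, every PRAM algorithm with polynomial memory can be made bank conflict free, deterministically, with amortized overhead $\log^{2/3+o(1)}n$. The classical lower bound of $\log n/\log\log n$ is therefore specific to replication.

The result is asymptotic and is not a proposal for hardware with 32 banks. We prove no matching lower bound, and we do not know whether the exponent $2/3$ is optimal. We also leave open whether the amortization, the slack or the nonuniformity can be removed.

## A Proofs for Lemmas 1–3

*Sampling.* Given $z$ events with probabilities $p_1,\dots,p_z$ and any $\Lambda$, there is a list of $\Lambda$ outcomes of which at most $2p_i\Lambda+\ln z+1$ lie in the $i$-th event, for all $i$. Indeed, for independent outcomes the $i$-th count $Y$ satisfies $\mathbb E\,e^{Y}\le e^{2p_i\Lambda}$. Markov's inequality and a union bound finish the argument. When the events are indexed by sets of banks, $\ln z+1\le w$.

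For the first two proofs let $\Lambda=\lceil\sqrt n\rceil$. A number below $N^4$ has $k=\lceil8c\rceil$ digits in base $\Lambda$. Duplicate read requests are removed first.

### Proof for Lemma 1

*The code.* Let $\kappa=\lceil\sqrt{\log T}\rceil$, $q=2^\kappa$ and $m=\kappa+2$. Then $q^{m-1}\ge qT$ and $q^m=T^{1+o(1)}$. A *symbol* consists of $\kappa$ words, viewed bit position by bit position as a vector over $\mathbb F_q$. Fix $H\subseteq\mathbb F_q$ of size $\lfloor q/m\rfloor$.

A *block* of symbols indexed by $H^m$ is extended to $\mathbb F_q^m$ as a polynomial of degree less than $|H|$ in each variable. The size grows by a factor of at most $(2m)^m=T^{o(1)}$. Interpolating one axis at a time takes $T^{o(1)}$ instructions per word. The total degree is at most $q-2$, so the symbols on any line sum to zero. Each symbol is thus the XOR of the other symbols on any of the at least $q^{m-1}$ lines through it.

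*The layout.* A set $K$ of at most $w/(2q)$ banks *buries* a map $\varphi:\mathbb F_q^m\to\mathbb Z_w$ if, for some point, every line through it has another point mapped into $K$. For a random map this has probability at most $q^m2^{-q^{m-1}}\le1/\Lambda$. By sampling, there are maps $\varphi_0,\dots,\varphi_{\Lambda-1}$ of which each such $K$ buries at most $2w$.

Block number $wu+i$, where $0\le i<w$, is stored once for each digit $v$ of $u$. The symbol at point $p$ goes to bank $\varphi_v(p)+i$. Appends are padded to groups of $w$ blocks, and such a group loads all banks equally. This proves the bound for appends.

*Reading.* Each thread plans its at most $Y=\lceil X/w\rceil$ requests on its own. Let $K$ be the set of banks it has selected at least $2q^2Y/w$ times. It makes at most $qY$ selections, so $|K|\le w/(2q)$. For each request it selects a copy of the block and a line whose other points avoid $K$. A table indexed by digit, shift and point finds them in constant time. The table is recomputed at most $w$ times, at negligible cost.

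If no such line exists, the final set $K-i$ buries the maps of all digits of $u$. This happens for at most $w(2w)^k$ blocks per thread, whose words are read directly at negligible cost. The other requests put $O(q^2Y+qw)$ symbols on each bank. ∎

### Write queues

The directory and the board replicate their cells. In each of them, every bank has a FIFO queue of pending writes, and each queue is spread evenly over all banks. A call first appends one write per copy to the queues. Let $h$ be the $(\lfloor w/8\rfloor+1)$-th largest queue length. The call then executes up to $h$ writes from every queue.

This costs $O(wh)$ and executes at least $wh/8$ writes, so the amortized cost is $O(1)$ per copy. Afterwards at most $w/8$ banks are *stale*, meaning that their queues are nonempty. All other banks are up to date.

### Proof for Lemma 2

By sampling, there are $\Lambda$ tuples of $T$ banks such that any set $K$ of at most $w/2$ banks contains at most $2w$ of the tuples entirely. A cell is stored in all banks of the tuples indexed by its $k$ digits. It has $O(T)$ copies, which gives the bound for writes. At most $(2w)^k$ cells have all their copies in $K$, and they can be listed at negligible cost.

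Every thread keeps a side table with the values of the cells whose copies are all stale. Before a write call, we compute the next stale set from the queue lengths and the call. We read the cells that will need the side table and apply the call to them.

To read, each thread selects for each of its at most $Y=\lceil X/w\rceil$ requests a bank that is neither stale nor already selected $4Y/w$ times. It uses a table indexed by digits, as above. At most $3w/8$ banks are excluded, so at most $(2w)^k$ of its requests fail. These are served from any up-to-date copy or from the side table, at negligible cost. The others put $O(Y+w)$ reads on each bank. ∎

### Proof for Lemma 3

Each zone is stored in a tuple of $2a+2$ banks. Let $K$ be a nonempty set of $\alpha w\le w/8$ banks. A random tuple has at least half of its entries in $K$ with probability at most $(4\alpha)^{a+1}\le4\alpha2^{-a}$. By sampling, we can choose the $\Gamma$ tuples so that, for every such $K$, this holds for at most
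$$8\alpha2^{-a}\Gamma+w\le9w|K|$$
zones. A zone is dead if at least half of its entries are stale. There are at most $9w^2/8\le2w^2$ dead zones.

For any set $K$ of banks, consider the requests whose up-to-date copies all lie in $K$. If $|K|\le w/8$, there are at most $9wh|K|$ of them, because their zones are not dead. Otherwise there are at most $X\le(8X/w)|K|$. By Hall's theorem, the requests can be assigned to up-to-date copies with at most $\lceil8X/w\rceil+9wh$ per bank. One thread finds the assignment by a flow computation on the zone counts, at negligible cost. ∎

## B Proof for Lemma 6

For (a), apply the sampling bound with $\Gamma^2$ uniform tuples to the at most $(g+1)2^\Gamma$ events in the statement. The additive term is at most $\Gamma$.

Choose all candidates independently and uniformly. There are at most $T$ spans and $2^{T+1}$ prefixes. Property (b) therefore fails with probability at most
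$$T\,2^{\Gamma^2}\bigl(2^{T+1}2^{-3T}\bigr)^{\Gamma^2}=o(1).$$

For (c), there are at most $2^{T\Gamma^2}$ families $(Z_e)$, at most $2^{T\Gamma^2}$ choices of addresses, and at most $(T(T+1))^{g\Gamma^2}$ choices of pairs. Distinct pairs are bad independently, each with probability at most $3T2^{-a/2}$. The failure probability is thus at most
$$\Bigl(2^{2T}\bigl(6T^32^{-a/2}\bigr)^g\Bigr)^{\Gamma^2}\le\bigl(2^{2T-ag/3}\bigr)^{\Gamma^2}=o(1),$$
since $ag\ge T\log^2T$. ∎

## C Proof for Lemma 5

Number the bulks of the window from $0$ to $2^g-1$. By Lemma 9, version numbers and track identifiers can be taken below $W$. For every completed dyadic interval of bulks we keep two sorted lists.

- The first maps a version to the $g$-bit mask of its tracks that used a ticket in the interval.
- The second maps a track to the last bulk of the interval in which it used a ticket.

Zero values are omitted, except that every key divisible by $2^g$ is present. Since bulk $0$ is empty, a zero is unambiguous. A list for $2^i$ bulks has $O(2^is)$ entries, and consecutive keys differ by at most $2^g$.

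*Maintenance.* An entry is stored in $4g$ bits, as its value and its key modulo $2^{3g}$. We pack $\Theta(T/g)$ entries into a word. The lists of an interval are the merges of those of its two halves, with the values of equal keys combined by OR or by maximum.

During a merge the two current keys differ by at most $2^g$. The residues therefore determine the order of the next $T$ entries of both lists. A fixed table of size $n^{0.1}$ produces $\Theta(T/g)$ output entries in constant time. To divide a merge among the threads, we cut both lists at keys divisible by $2^g$, found by binary search. Prefix sums recover the full first key of each word, and we index these keys.

The lists for single bulks cost $WT^{o(1)}$ per window. Each of the other $g$ interval lengths costs $W(g/T)T^{o(1)}$. Since $g^2=O(T)$, the total is $WT^{o(1)}$.

*Opening a bucket.* A lookup in a list costs $T^{o(1)}$, using the index and a binary search inside one word. The bulks processed so far form at most $g+1$ dyadic intervals. We look up the mask of the version in each, from newest to oldest. When a track first appears in a mask, we look up its last bulk in the second list of that interval, and then its entry in the ledger of that bulk. This takes $O(g)$ lookups in total. ∎
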